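# On the Aperture Problem in Nonparametric Image Registration: A Smoothness Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motion along the level sets of a gray-scale image leaves the image unchanged. This paper determines when, and how accurately, a nonparametric transformation between two differentiable images can nevertheless be recovered. The images have dimension $d\ge2$ and non-integer Hölder smoothness $s>1$. The transformation has smoothness $\beta$ and an invertible derivative. If $\beta\le s$, it is not identifiable at any point of non-zero gradient. If $\beta>s$, it is identifiable for every image satisfying a non-degeneracy condition, which we prove to be generic. For such images, observed on a grid with independent Gaussian noise, we find the pointwise minimax rate up to constants, at every bounded noise level including zero. The rate has three regimes, and it is attained by local polynomial matching of band-pass filtered images. The transformation may be large and may jump across an unknown porous set. The bounds hold outside a shrinking neighborhood of that set and of the image border. A data-driven version adapts to $s$ and to the local value of $\beta$ at a logarithmic cost, given an upper bound on $\beta$ and a lower bound on $\beta-s$.

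**Key Words:** Aperture problem; Band-pass filter; Degeneracy; Discontinuity; Identifiability; Local smoothing; Minimax rate; Nonparametric transformation.

## 1 Introduction

Suppose that an organ is scanned twice and we wish to know where each piece of tissue has gone. Tissue that moves across the contours of equal intensity changes the picture, while tissue that moves along them does not. Two transformations can therefore align the scans equally well and disagree about the motion. In computer vision this is called the aperture problem (Horn and Schunck 1981). It affects every application of image registration (IR) in which the transformation itself is the quantity of interest.

The usual remedy is to assume some regularity of the transformation $T$, through a global penalty (Horn and Schunck 1981) or a local model (Lucas and Kanade 1981). Accuracy limits have been studied for parametric motion by means of Cramér–Rao bounds (Robinson and Milanfar 2004, Pham et al. 2005). Nonparametric recovery has been established under additional structure. Anderes and Stein (2008) and Anderes and Chatterjee (2009) estimate a deformation, up to a rigid motion, from the anisotropy it creates in an isotropic Gaussian field. Burman et al. (2020) prove uniqueness and stability for a velocity field that obeys the Navier–Stokes equations, when the image is observed over a time interval.

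Our starting point is the work of Xing and Qiu (2011) and Qiu and Xing (2013). They ask at which pixels a nonparametric, possibly discontinuous $T$ is well defined. They identify flat regions and straight level segments as obstructions, and estimate $T$ elsewhere by local matching. Qiu and Xing (2013) give a pointwise consistency theorem under a separation condition, and ask whether the conditions can be weakened and the convergence made uniform. Two basic questions lie behind this program. What makes $T$ identifiable, and what is the best possible accuracy?

We answer both questions for gray-scale images of non-integer Hölder smoothness $s>1$. Curvature of the level sets does not give identifiability. What matters is whether the transformation is smoother than the image. The level sets of a generic $C^s$ image have fine undulations, which a $C^s$ map can follow and a $C^\beta$ map with $\beta>s$ cannot. Above this threshold, with $n^d$ pixels and Gaussian noise of fixed positive variance in both images, the pointwise minimax error over uniformly non-degenerate images is of order $n^{-\alpha}$, where

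$$
\alpha=(\beta+1-s)\min\left\{\frac{d}{2\beta+d\theta},\ \frac{d}{\beta+s+d(1+\theta)/2},\ \frac{s}{\beta}\right\},\qquad \theta=\frac{\beta+1-s}{\beta}. \tag{1}
$$

This is the error of the whole vector $T(x)$, including its components along the level set, at pixels outside a shrinking neighborhood of the jumps and the border. To our knowledge, neither the threshold nor the rate has appeared in the literature.

Several ingredients are borrowed. Matching band-pass images is an established practice (Anandan 1989, Bergen et al. 1992). Our non-degeneracy condition is related to the self-similarity conditions used for confidence bands (Picard and Tribouley 2000, Giné and Nickl 2010). Lemma 1 is an elementary form of the paraproduct decomposition (Bony 1981). Sample splitting for quadratic criteria and random-sign priors are standard (Bickel and Ritov 1988, Ingster and Suslina 2003).

Section 2 describes the model and establishes the threshold. Section 3 presents the estimator, and Section 4 gives its properties and the matching lower bound. Section 5 contains some remarks. The longer proofs are in the Appendix.

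## 2 The IR Problem and Identifiability of the Transformation

Let $d\ge2$ and $\Omega=[0,1]^d$. The reference image $R$ and the moved image $M$ are real functions on $\mathbb R^d$ related by

$$
M=R\circ S,\qquad T=S^{-1},
$$

where $S:\mathbb R^d\to\mathbb R^d$ is injective. Thus $M(T(x))=R(x)$ wherever $T$ is defined. At the pixels $p\in\{1/n,\dots,1\}^d$ we observe

$$
Z_R(p)=R(p)+\sigma\zeta_R(p),\qquad Z_M(p)=M(p)+\sigma\zeta_M(p). \tag{2}
$$

The errors $\zeta$ are independent standard normal variables. The level $\sigma\in[0,1]$ is known and may depend on $n$. Both $R$ and $S$ are unknown.

We use the following notation.

- For $b>0$, $C^b$ consists of the functions with bounded derivatives up to order $\lceil b\rceil-1$, the highest of which are Hölder continuous with exponent $b+1-\lceil b\rceil$.
- $B(z,r)$ is a ball, and $W(z,l)$ is the cube with center $z$ and side $l$. For a cube $U$, $2U$ is its concentric double, $\langle f,g\rangle_U=|U|^{-1}\int_Ufg$, and $\|f\|_U^2=\langle f,f\rangle_U$.
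- We fix an integer $k\ge1$ and a non-integer $s\in(1,k+1)$, and put $\gamma=\min(1,s-1)$.
- We fix a non-zero real $C^\infty$ function $\psi$, supported in $B(0,1)$ and orthogonal to all polynomials of degree at most $2k$. The band-pass filter at scale $\rho$ is $\psi_\rho=\rho^{-d}\psi(\cdot/\rho)$.

The next definition requires that the detail in a small patch be distinguishable from that in any displaced or affinely distorted patch. It excludes flat regions, regions that are constant along a fixed direction, and exact repetitions.

**Definition 1** Let $K\ge1$. An image $R\in C^s(\mathbb R^d)$ is *$K$-non-degenerate*, with constants $\kappa>0$ and $j_0\ge1$, if

$$
\|\psi_\rho*(R\circ A-R)\|_J\ \ge\ \kappa\rho^{s-1}\min\Big\{\rho,\ \max_J|A-\mathrm{id}|\Big\} \tag{3}
$$

whenever $j\ge j_0$, $\rho=2^{-j}$, $z\in\Omega$, $J=W(z,j\rho)$, and $A$ is an affine map with $\|DA\|$, $\|(DA)^{-1}\|$ and $|A(z)-z|$ at most $K$. It is *non-degenerate* if it is $K$-non-degenerate for every $K$.

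To show that this is the typical situation, take a non-zero even real $C^\infty$ function $\varphi$ supported in $B(0,1/2)$. With independent fair signs $\xi_{j,p}$, define

$$
\Xi(y)=\sum_{j\ge0}\ \sum_{p\in2^{-j}\mathbb Z^d}2^{-js}\xi_{j,p}\,\varphi(2^j(y-p)).
$$

The derivatives of order $m$ of the $j$th layer are $O(2^{j(m-s)})$. Since $s$ is not an integer, $\|\Xi\|_{C^s}$ is bounded by a non-random constant.

**Theorem 1** *For each $K$, the $K$-non-degenerate images form an open dense subset of $C^s(\mathbb R^d)$. More precisely:*

*(i) Adding $g$ to an image reduces $\kappa$ in (3) by at most $C_K\|g\|_{C^s}$.*

*(ii) For every $R_0\in C^s$ and $a>0$ there is $\kappa>0$ such that $R_0+a\Xi$ satisfies Definition 1 with constants $(\kappa,j_0)$ with probability tending to one as $j_0\to\infty$.*

*In particular, the non-degenerate images form a residual set, which contains $R_0+a\Xi$ almost surely.*

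The following lemma explains the role of the filter. A small displacement $u$ changes an image by about $u\cdot\nabla R$. After filtering, the smooth part of $\nabla R$ contributes very little.

**Lemma 1** *Let $s<b\le k+1$ and $\rho\le1$. Let $f$ be $C^s$ on a convex set, and let $\Phi_0,\Phi_1$ map $B(z,\rho)$ into that set with $C^b$ norms at most $C_0$. Put $u=\Phi_1-\Phi_0$. Then*

$$
|\psi_\rho*(f\circ\Phi_0)(z)|\le C\|f\|_{C^s}\,\rho^s, \tag{4}
$$

$$
|\psi_\rho*(f\circ\Phi_1-f\circ\Phi_0)(z)|\le C\|f\|_{C^s}\big(\rho^{s-1}\sup|u|+\rho^b\big), \tag{5}
$$

*where $C$ depends only on $d,s,b,k,\psi$ and $C_0$. The term $\rho^b$ can be dropped when $u$ is a polynomial of degree at most $k$.*

*Proof.* Subtracting the Taylor polynomial of $f\circ\Phi_0\in C^s$ gives (4). For (5), write
$$
f\circ\Phi_1-f\circ\Phi_0=u\cdot G,\qquad G=\int_0^1\nabla f(\Phi_0+\nu u)\,d\nu,
$$
so that $\|G\|_{C^{s-1}}\le C\|f\|_{C^s}$. Let $u_0$ and $G_0$ be the Taylor polynomials of $u$ and $G$ at $z$, with remainders $O(\rho^b)$ and $O(\|f\|_{C^s}\rho^{s-1})$. Then
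$$
u\cdot G=u_0\cdot G_0+(u-u_0)\cdot G_0+u\cdot(G-G_0).
$$
The filter annihilates the first term, and the other two give (5). If $u$ is a polynomial of degree at most $k$, take $u_0=u$. ∎

Two locally invertible maps $S_1,S_2$ produce the same moved image when $\Phi=S_2\circ S_1^{-1}$ satisfies $R\circ\Phi=R$. Identifiability is therefore decided by the next theorem.

**Theorem 2** *(i) Let $R\in C^s$ and $\nabla R(x)\ne0$. For every neighborhood $O$ of $x$ there is a $C^s$ diffeomorphism $\Phi$, equal to the identity outside $O$, with $R\circ\Phi=R$ and $\Phi(x)\neq x$. For $\beta<s$, the norm $\|\Phi-\mathrm{id}\|_{C^\beta}$ can be made arbitrarily small.*

*(ii) Let $R$ be non-degenerate, $\beta>s$, and $O\subset\Omega$ open. If $\Phi:O\to\mathbb R^d$ is locally $C^\beta$, has an invertible derivative, and satisfies $R\circ\Phi=R$, then $\Phi=\mathrm{id}$.*

*Proof.* (i) We may assume $\partial_1R(x)\ne0$. Then $F(y)=(R(y),y_2,\dots,y_d)$ is a $C^s$ chart near $x$. Let $G_t(v)=v+t\chi(v)\mathbf e_2$, where $\chi$ is a smooth bump with small support and $\chi(F(x))=1$. For small $t>0$, take $\Phi=F^{-1}\circ G_t\circ F$, extended by the identity. It preserves $R$ and moves $x$. As $t\to0$, $\Phi-\mathrm{id}$ stays bounded in $C^s$ and tends to zero uniformly. By interpolation it tends to zero in $C^\beta$ for $\beta<s$.

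(ii) We may assume $\beta\le k+1$. Suppose $\Phi(z)\ne z$, and let $A$ be the tangent affine map of $\Phi$ at $z$. On the $\rho$-neighborhood of $J=W(z,j\rho)$ we have $|\Phi-A|\le C(j\rho)^{1+\gamma}=o(\rho)$. By (5),
$$
\|\psi_\rho*(R\circ A-R)\|_J=\|\psi_\rho*(R\circ A-R\circ\Phi)\|_J=o(\rho^s).
$$
This contradicts (3) for a sufficiently large $K$. ∎

Part (i) applies however curved the level sets are. It does not contradict Theorem 3 of Qiu and Xing (2013). In their notation, that theorem requires patches of radius $h_n$ to differ by $\tau_n$ on an area $q_n$, with $h_n^4/(q_n\tau_n^2)\to0$. Suppose $M$ is Lipschitz near $T(x)$ and the search region contains a point at distance $2h_n$ from $T(x)$. Then $\tau_n=O(h_n)$ and $q_n=O(h_n^2)$, so the requirement fails. Differentiable images thus need a different analysis.

For estimation we need quantitative conditions on $S$. Fix $L\ge2$ and $s<\beta_0\le\beta\le k+1$.

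**Definition 2** An injective map $S$ is *admissible* if there is a closed set $\Gamma$ with the following two properties. Every ball of radius $r\le1$ contains a ball of radius $r/L$ disjoint from $\Gamma$. On every ball disjoint from $\Gamma$, we have $\|S-\mathrm{id}\|_{C^{\beta_0}}\le L$ and $\|(DS)^{-1}\|\le L$.

**Definition 3** A point $x$ is *$(\beta,r)$-regular* for an admissible $S$ if $T(x)$ is defined, $B(x,r)\subset\Omega$, $B(T(x),r)\subset\Omega\setminus\Gamma$, and $\|S-\mathrm{id}\|_{C^\beta}\le L$ on $B(T(x),r)$.

The first property in Definition 2 is called porosity. A finite union of Lipschitz graphs has it for a suitable $L$. The set $\Gamma$ is unknown, and $S$ may jump across it. The displacement need not be small, and the exponent $\beta$ is a local one.

## 3 Proposed Registration Method

The method uses a filter scale $\rho=2^{-j}$, a window size $h$, a target accuracy $\delta$ and a threshold $\tau$, with $\delta\ll\rho\ll h$. Section 3.1 defines the matching criterion, Section 3.2 defines the estimator, and Section 3.3 specifies the parameters.

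### 3.1 A band-pass matching criterion

Let $\Lambda_1$ be the pixels whose indices are all even, and $\Lambda_2$ those whose indices are all odd. Let $I_i$ be piecewise tensor-product Lagrange interpolation of degree $k$ from $\Lambda_i$. Away from the border, $I_if(y)$ depends only on values within $C/n$ of $y$, and

$$
|I_if-f|\le C\|f\|_{C^s}n^{-s},\qquad \|I_iv\|_{L^2}\le Cn^{-d/2}|v|. \tag{6}
$$

The first bound is local, and $|v|$ is the Euclidean norm of a vector of pixel values. For a map $P$ and a cube $U$, define

$$
\widehat D^{\,i}_P=\psi_\rho*\big((I_iZ_M)\circ P-I_iZ_R\big),\qquad Q_U(P)=\big\langle\widehat D^{\,1}_P,\widehat D^{\,2}_P\big\rangle_U. \tag{7}
$$

The two factors have independent errors. Their product therefore avoids the noise bias of a squared difference, which would depend on $P$.

### 3.2 Estimation of the transformation

Fix $x$ with $B(x,h\log n)\subset\Omega$, and divide the window $W=W(x,h)$ into $j^d$ congruent cubes, called blocks. A *candidate* is a polynomial map
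$$
P(y)=\sum_{|m|\le k}c_m(y-x)^m,\qquad c_m\in\delta\mathbb Z^d,
$$
such that $|c_m|\le L_1$, $\|DP(x)^{-1}\|\le L_1$ and $B(P(x),\tfrac12h\log n)\subset\Omega$. The constant $L_1=L_1(d,k,L)$ is chosen so large that, at a regular point, the Taylor polynomial of $T$ with rounded coefficients is a candidate. The estimator is computed in two steps.

1. Discard every candidate $P$ for which $Q_U(P)>\tau$ on some block $U$.
2. Let $\widehat P$ minimize $Q_W$ among the remaining candidates, and set $\widehat T(x)=\widehat P(x)$.

Ties are broken in a fixed order. If the procedure is undefined or no candidate remains, set $\widehat T(x)=x$. Screening block by block removes false matches even when they straddle a discontinuity.

### 3.3 Selection of the procedure parameters

**Known smoothness.** Let $\varepsilon=\sigma n^{-d/2}$, let $\theta$ be as in (1), and put

$$
\rho_1=\varepsilon^{2/(2\beta+d\theta)},\qquad \rho_2=\varepsilon^{2/(\beta+s+d(1+\theta)/2)},\qquad \rho_3=n^{-s/\beta},
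$$

$$
\rho_*=\max(\rho_1,\rho_2,\rho_3),\qquad \delta_*=\rho_*^{\,\beta+1-s}. \tag{8}
$$

Choose

$$
\rho=2^{-j}\in[\rho_*,2\rho_*),\qquad h=\rho^\theta,\qquad \delta=\rho^{\beta+1-s},\qquad \tau=\rho^{2s}/j. \tag{9}
$$

**Unknown smoothness.** Suppose that we know $k$, $L$, $\sigma$ and a number $g_0>0$ with $\beta>s+g_0$. Let $\rho_0$ be the dyadic number nearest to $n^{-1/(2k+2)}$, and let $\Omega_0=[1/4,3/4]^d$. Define $\hat s$ by rounding
$$
\log\|\psi_{\rho_0}*I_1Z_R\|_{\Omega_0}\big/\log\rho_0
$$
to a multiple of $1/\log n$.

For each $b_i=\hat s+g_0+i/\log n\le k+1$, $i=0,1,\dots$, compute $\widehat T_i(x)$ and $\delta_i$ using (9) with $(\hat s,b_i)$ in place of $(s,\beta)$. Let $B_i$ be the closed ball with center $\widehat T_i(x)$ and radius $\delta_i\log^2n$. Define $\widetilde T(x)$ as the point nearest to $x$ in the last non-empty intersection $B_0\cap\dots\cap B_i$. If $\hat s\le1$ or there is no $b_i$, set $\widetilde T(x)=x$. This selection rule follows Lepski (1990) and Goldenshluger and Nemirovski (1997).

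## 4 Statistical Properties

Let $\mathcal R$ be the set of images with $\|R\|_{C^s}\le L$ that are $K$-non-degenerate with constants $(\kappa,j_0)$. We assume $K\ge K_0$, where $K_0$ depends only on $(d,k,L)$. Let $\mathcal F_n(x)$ be the set of pairs $(R,S)$ such that $R\in\mathcal R$, $S$ is admissible, and $x$ is $(\beta,h\log n)$-regular, with $h$ from (9). Positive constants $c,C$ may depend on $\psi$ and on the fixed parameters of these classes. They do not depend on $n$, $\sigma$, $R$ or $S$.

**Theorem 3** *Use the parameters (9). For all large $n$, uniformly in $\sigma\in[0,1]$, $x$ and $(R,S)\in\mathcal F_n(x)$,*

$$
\Pr\big(|\widehat T(x)-T(x)|>\lambda\delta\big)\le Ce^{-c\lambda}+Ce^{-n^c}\qquad\text{for all }\lambda>0. \tag{10}
$$

*Hence $E|\widehat T(x)-T(x)|\le C\delta_*$. For fixed $R\in\mathcal R$ and admissible $S$, the maximum error over all $(\beta,h\log n)$-regular pixels is $O(\delta_*\log n)$ almost surely.*

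**Theorem 4** *Let $x$ be an interior point of $\Omega$. Suppose that $\kappa$ is sufficiently small and $j_0$ sufficiently large, given the other class parameters. For all large $n$ and all $\sigma\in[0,1]$,*

$$
c\,\delta_*\ \le\ \inf_{\check T}\ \sup_{(R,S)\in\mathcal F_n(x)}E|\check T(x)-T(x)|\ \le\ C\delta_*,
$$

*where the infimum is over all estimators based on (2). When $\rho_*=\rho_1$, the lower bound also holds for every single known image $R\in C^s$ with $\nabla R(x)\neq0$, with constants depending on $R$ and $x$.*

**Theorem 5** *Suppose $\beta>s+g_0$. For all large $n$, uniformly over $\sigma\in[0,1]$, $R\in\mathcal R$, admissible $S$ and $(\beta,1/\log n)$-regular $x$,*
$$
\Pr\big(|\widetilde T(x)-T(x)|>C\delta_*\log^2n\big)\le Ce^{-c\log^2n}.
$$

Intuitively, the hardest transformation to detect slides along the level sets of the image blurred at scale $\rho$. Its smoothness allows it to slide a distance $\delta=\rho^{\beta+1-s}$, within a window of size $h=\delta^{1/\beta}$. Only the detail finer than $\rho$ reveals the motion, through an intensity change of size $\delta\rho^{s-1}=\rho^\beta$. The three regimes correspond to three ways of missing this change.

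- At scale $\rho_1$, noise hides it even if the image is known.
- At scale $\rho_2$, it is hidden because the detail is itself unknown. We have $\rho_2>\rho_1$ exactly when $\sigma>0$ and $2\beta(\beta-s)<d(s-1)$. The detail then lies below the noise level in each image, and the estimator extracts it from the correlation between the two.
- At scale $\rho_3$, it can be cancelled by altering the image between the pixels.

For fixed $\sigma>0$, $\delta_*$ is of order $n^{-\alpha}$ with $\alpha$ in (1). Since $\theta<1$, this is always slower than the usual rate $n^{-d\beta/(2\beta+d)}$ for a $C^\beta$ regression function. Table 1 gives an example of each regime. The exponent $\alpha$ has a positive limit as $\beta\downarrow s$, although identifiability among all $C^\beta$ maps fails at $\beta=s$.

Table 1: The minimax exponent at a fixed positive noise level.

| $d$ | $s$ | $\beta$ | Largest scale | $\alpha$ | Regression exponent |
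|---|---|---|---|---|---|
| 2 | 3/2 | 2 | $\rho_1$ | 6/11 | 2/3 |
| 2 | 7/4 | 2 | $\rho_2$ | 20/43 | 2/3 |
| 3 | 5/4 | 8 | $\rho_3$ | 155/128 | 24/19 |

## 5 Concluding Remarks

For generic images of non-integer smoothness $s>1$, the aperture problem can be resolved precisely when the transformation is smoother than the image. A local procedure then attains the minimax rate. It also converges uniformly over the regular pixels, which gives, for this estimator and image class, the kind of uniform result that Qiu and Xing (2013) asked about.

Some limitations remain. Non-degeneracy requires detail at every fine scale throughout the reference image, so flat backgrounds and step edges in $R$ are not covered. Some condition of this kind is necessary, because the construction in Theorem 2(i) gives a $C^\beta$ ambiguity whenever $R$ is itself $C^\beta$ near a non-critical point. We do not treat integer $s$, or pixels immediately next to a jump. We do not know the smallest logarithmic factor in Theorem 5. Finally, the number of candidates is polynomial in $n$ but large, and we have not studied the numerical performance of the method.

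## Appendix: Proofs

### A. Proof of Theorem 1

Fix $j$, $z$ and $A$ as in Definition 1, with $t=\max_J|A-\mathrm{id}|>0$. On the $\rho$-neighborhood of $J$ we have $|A-\mathrm{id}|\le3t$. By (4) and the polynomial case of (5),

$$
|\psi_\rho*(g\circ A-g)|\le C_K\|g\|_{C^s}\,\rho^{s-1}\min(\rho,t)\quad\text{on }J. \tag{11}
$$

This proves (i), and hence openness. Density follows from (ii) by letting $a\to0$.

To prove (ii), put $R=R_0+a\Xi$ and
$$
f=\frac{R\circ A-R}{\rho^{s-1}\min(\rho,t)},\qquad Y=\|\psi_\rho*f\|_J^2.
$$
Condition on all signs outside layer $j$. With $\varphi_p=\varphi((\cdot-p)/\rho)$, we can write
$$
\psi_\rho*f=g_*+\sum_p\xi_{j,p}g_p,\qquad g_p=\frac{a\,\psi_\rho*(\varphi_p\circ A-\varphi_p)}{\min(1,t/\rho)},
$$
where $g_*$ is fixed. Thus $EY\ge\sum_p\|g_p\|_J^2$.

*The mean.* Since $A-\mathrm{id}$ is affine, its modulus is at least $t/2$ on a subcube of $J$ of side $cj\rho$. For large $j$, this subcube contains at least $cj^d$ points $p\in\rho\mathbb Z^d$ farther than $(2K+5)\rho$ from $\partial J$. We claim that $\int_Jg_p^2\ge c\rho^d$ for each of them.

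In the variable $v=(y-p)/\rho$,
$$
\varphi_p\circ A-\varphi_p=\varphi(DA(v-w))-\varphi(v),\qquad w=\frac{A^{-1}(p)-p}{\rho},\qquad |w|\ge\frac{t}{2K\rho}.
$$
If $|w|\ge K+3$, the two filtered terms have disjoint supports, and the second alone proves the claim. Otherwise both supports lie in $J$. The functions $\varphi$ and $\varphi(DA\,\cdot)$ are even, so their Fourier transforms are real. The transform of the displayed difference therefore has modulus at least $|\hat\varphi(\omega)\sin(w\cdot\omega)|$. Moreover,
$$
\int|\hat\psi\hat\varphi|^2\sin^2(w\cdot\omega)\,d\omega\ge c|w|^2\qquad\text{for }|w|\le K+3.
$$
Indeed, $\hat\psi\hat\varphi$ is analytic and non-zero almost everywhere, so the integral is positive for $w\ne0$ and has a positive definite Hessian at $w=0$. Plancherel's identity proves the claim. Hence $EY\ge c_0$ for a constant $c_0>0$.

*Concentration.* By (11), $|\psi_\rho*f|\le C$ on $J$ for every choice of signs. Each $g_p$ is supported on a set of volume at most $C\rho^d$, and at most $Cj^d$ of these sets meet $J$. So $Y$ depends on at most $Cj^d$ signs of layer $j$, each of which changes it by at most $Cj^{-d}$. The bounded differences inequality (McDiarmid 1989) gives
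$$
\Pr(Y<c_0/2)\le e^{-cj^d}.
$$

*Uniformity.* Write $A=\mathrm{id}+tu$, with $u(z+v)=u_0+u_1v/(j\rho)$. The parameters $(z,t,u_0,u_1)$ range over a bounded set, and
$$
f(z+v)=\rho^{1-s}\max(1,t/\rho)\int_0^1u(z+v)\cdot\nabla R\big(z+v+\nu t\,u(z+v)\big)\,d\nu.
$$
For $v\in W(0,3j\rho)$, this is $\gamma$-Hölder in the parameters with constant $C\rho^{-s}$, for every choice of signs. A net of allowed parameter values with mesh $\rho^{(s+1)/\gamma}$ has at most $2^{Cj}$ points and approximates $\sqrt Y$ within $C\rho$. Therefore (3), with $\kappa=\sqrt{c_0}/2$, fails somewhere at level $j$ with probability at most $2^{Cj}e^{-cj^d}$. These probabilities are summable because $d\ge2$. ∎

### B. Proof of Theorem 3

Put $\bar\delta=\rho^{s-1}\delta$. For use in Appendix D, we prove (10) for all parameters with $\rho=2^{-j}$ that satisfy

$$
\begin{gathered}
h^\beta+\rho^{\beta+1-s}\le C\delta,\qquad \varepsilon h^{-d/2}+n^{-s}\le C\bar\delta,\qquad \varepsilon^2(h\rho)^{-d/2}\le C\rho^s\bar\delta,\\
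\max(\delta/\rho,\ \rho/h,\ h)\le n^{-c},\qquad \tau\asymp\rho^{2s}/j.
\end{gathered} \tag{12}
$$

The choice (9) satisfies (12), with $\bar\delta=\rho^\beta$. Conditions (12) imply $n\rho\to\infty$, $j\asymp\log n$ and $\delta\ge cn^{-s}$. In particular, there are at most $n^C$ candidates.

**Step 1: Preliminaries.** For a polynomial map, write $|P|_\infty=\max_W|P|$. Equivalence of norms on polynomials of degree at most $k$ gives three facts:

- $|P|\le C|P|_\infty$ on $2W$;
- $\|DP\|\le C|P|_\infty/h$ on $2W$;
- $|P|\ge|P|_\infty/2$ on some subcube of $W$ of side $ch$.

The derivative of a candidate varies by $O(h)$ on $2W$, so the candidates are uniformly bi-Lipschitz there.

By the inverse function theorem and the injectivity of $S$, the map $T$ is defined on $2W$ and has bounded $C^\beta$ norm there. Let $P^\circ$ be the candidate obtained by rounding its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$. On $2W$,
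$$
|P^\circ-T|\le C\delta,\qquad \|DP^\circ-DT\|\le C\delta/h. \tag{13}
$$
Put $D_P=\psi_\rho*(M\circ P-R)$ and $\Delta_P=|P-P^\circ|_\infty$. Since $R=M\circ T$ and $M$ is $C^s$ near $T(x)$, (5) gives
$$
|D_{P^\circ}|\le C\bar\delta\quad\text{on }W. \tag{14}
$$

Call a block $U$ with center $z_U$ *clean* for $P$ if $B(P(z_U),h/\sqrt j)$ is disjoint from $\Gamma$. For large $n$ this ball lies in $\Omega$ and contains the $C/n$-neighborhood of $P(2U)$. On it, $M$ has bounded $C^s$ norm. If $\Delta_P\le\rho$, every block is clean.

**Step 2: Separation.** We show that there is $C_1$ with the following property. If $\Delta=\Delta_P\ge C_1\delta$, $U$ is clean for $P$, and $|P-P^\circ|\ge\Delta/2$ on $U$, then
$$
\|D_P\|_U\ge c\rho^{s-1}\min(\rho,\Delta). \tag{15}
$$

Let $\Phi=S\circ P$ on $2U$, so that $M\circ P=R\circ\Phi$. By (13), $|P-T|\ge\Delta/4$ on $U$. For $z\in U$, either $|\Phi(z)-z|\ge\rho$, or $\Phi(z)\in2W$ and
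$$
|P(z)-T(z)|=|T(\Phi(z))-T(z)|\le C|\Phi(z)-z|.
$$
In both cases $|\Phi(z)-z|\ge c\min(\rho,\Delta)$. Fill at least half of $U$ with disjoint cubes $J=W(z,j\rho)$. On the $\rho$-neighborhood of each $J$, we approximate $\Phi$ by an affine map $A$ with $A(z)=\Phi(z)$.

If $\Delta>\rho$, let $A$ be the tangent map. It satisfies the bounds in Definition 1 with a constant $K_0(d,k,L)$, and $|\Phi-A|\le C(j\rho)^{1+\gamma}=o(\rho)$. By (5) with $b=\beta_0$, we get $\psi_\rho*(R\circ\Phi-R\circ A)=o(\rho^s)$ on $J$.

If $\Delta\le\rho$, let $A$ be the translation by $\Phi(z)-z$. We have
$$
\Phi-\mathrm{id}=S\circ P-S\circ T=H(P-T),\qquad H=\int_0^1DS\big(T+\nu(P-T)\big)\,d\nu,
$$
and the matrix function $H$ has bounded $C^\gamma$ norm. With (13), this gives
$$
|\Phi-A|\le C\{(j\rho)^\gamma+j\rho/h\}\Delta=o(\Delta).
$$
Here $\Phi$ has bounded $C^\beta$ norm. By (5) with $b=\beta$,
$$
|\psi_\rho*(R\circ\Phi-R\circ A)|\le\rho^{s-1}\{o(\Delta)+C\delta\}\quad\text{on }J.
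$$

In either case, (3) and the triangle inequality give $\|D_P\|_J\ge c\rho^{s-1}\min(\rho,\Delta)$, provided $C_1$ is large. Averaging the squares over the cubes $J$ proves (15).

Now let $W_1\subset W$ be a cube of side $ch$ on which $|P-P^\circ|\ge\Delta_P/2$. It contains a fixed fraction of the blocks. Hence
$$
\|D_P\|_W\ge c\rho^{s-1}\Delta_P\qquad\text{if }C_1\delta\le\Delta_P\le\rho. \tag{16}
$$
If $\Delta_P>\rho$, the image under $P$ of the middle half of $W_1$ contains a ball of radius $ch$. By porosity, it contains a ball $B(y',c'h)$ disjoint from $\Gamma$. For large $n$, the block containing $P^{-1}(y')$ lies in $W_1$ and is clean. Thus
$$
\Delta_P>\rho\quad\Longrightarrow\quad\|D_P\|_U\ge c\rho^s\ \text{ for some clean block }U. \tag{17}
$$

**Step 3: The noise.** Write $\widehat D^{\,i}_P=m_P^i+N_P^i\zeta^i$. Here $m_P^i$ is the mean, $\zeta^i$ collects the errors of both images on $\Lambda_i$, and $N_P^i$ is a linear operator. The vectors $\zeta^1$ and $\zeta^2$ are independent. On clean blocks, (4) and (6) give
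$$
|D_P|\le C\rho^s,\qquad |m_P^i-D_P|\le C\bar\delta. \tag{18}
$$

For $z\in W$, the map $f\mapsto\psi_\rho*(f\circ P)(z)$ has kernel
$$
\mathcal K_P(z,y)=\psi_\rho(z-P^{-1}(y))\,|\det D(P^{-1})(y)|,\qquad y\in P(2W).
$$
It is bounded by $C\rho^{-d}$ and vanishes unless $|y-P(z)|\le C\rho$. Let $U\subset W$ be a cube of side $l$, and regard $N_P^i$ as a map into functions with norm $\|\cdot\|_U$. Schur's test, integration of $\mathcal K_P^2$, and (6) give
$$
\|N_P^i\|_{\rm op}\le C\varepsilon l^{-d/2},\qquad \|N_P^i\|_{\rm HS}\le C\varepsilon\rho^{-d/2}. \tag{19}
$$

Suppose $\Delta_P,\Delta_{P'}\le\rho$. The maps $P_\nu=P+\nu(P'-P)$ are uniformly bi-Lipschitz on $2W$, because $\|DP-DP'\|\le C\rho/h$. Differentiation gives
$$
|\partial_\nu\mathcal K_{P_\nu}|\le C\rho^{-d-1}|P-P'|_\infty,
$$
with support in $|y-P(z)|\le C\rho$. Consequently $N_P^i-N_{P'}^i$ satisfies (19) with the extra factor $|P-P'|_\infty/\rho$. Apply the same kernel bound to $I_iM-M$, and the polynomial case of (5) to $M$. This yields
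$$
\|m_P^i-m_{P'}^i\|_W\le C(\rho^{s-1}+n^{-s}/\rho)|P-P'|_\infty\le C\rho^{s-1}|P-P'|_\infty. \tag{20}
$$

The centered criterion $X_U(P)=Q_U(P)-\langle m_P^1,m_P^2\rangle_U$ equals
$$
\langle m_P^1,N_P^2\zeta^2\rangle_U+\langle N_P^1\zeta^1,m_P^2\rangle_U+\langle N_P^1\zeta^1,N_P^2\zeta^2\rangle_U.
$$
Let $\|X\|_{\exp}=\inf\{t:Ee^{|X|/t}\le2\}$. A Gaussian linear form has $\|v\cdot\zeta^i\|_{\exp}\le C|v|$. A bilinear form has $\|\zeta^1\cdot B\zeta^2\|_{\exp}\le C\|B\|_{\rm HS}$, because its moment generating function is $\det(I-t^2B^{\top}B)^{-1/2}$. Also $\|N^*N'\|_{\rm HS}\le\|N\|_{\rm op}\|N'\|_{\rm HS}$. For a clean block, (12), (18) and (19) now give
$$
\|X_U(P)\|_{\exp}\le Cj^{d/2}\big\{\rho^s\varepsilon h^{-d/2}+\varepsilon^2(h\rho)^{-d/2}\big\}\le Cj^{d/2}\rho^s\bar\delta. \tag{21}
$$
For $\Delta_P,\Delta_{P'}\le\rho$, change one factor at a time in each of the three terms, and use (20). This gives
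$$
\|X_W(P)-X_W(P')\|_{\exp}\le C\rho^s\bar\delta\,\frac{|P-P'|_\infty}{\rho}=C\rho^{2s-2}\delta\,|P-P'|_\infty. \tag{22}
$$

**Step 4: Screening.** Let $\mathcal E$ be the event that
$$
\big|Q_U(P)-\|D_P\|_U^2\big|\le\tau/2
$$
for all candidates $P$ and all blocks $U$ that are clean for $P$. By (18), the non-random part of this difference is $O(\rho^s\bar\delta)$. Since $\rho^s\bar\delta\le n^{-c}\rho^{2s}$, (21) and a union bound give $\Pr(\mathcal E^c)\le Ce^{-n^{c'}}$.

On $\mathcal E$, the candidate $P^\circ$ survives by (14). Every $P$ with $\Delta_P>\rho$ is discarded by (17). Hence $\Delta_{\widehat P}\le\rho$ and $Q_W(\widehat P)\le Q_W(P^\circ)$.

**Step 5: Minimization.** By (14), (16) and (18), there is $C_2$ such that
$$
EQ_W(P)-EQ_W(P^\circ)\ge c\rho^{2s-2}\Delta_P^2\qquad\text{if }C_2\delta\le\Delta_P\le\rho.
$$
We use the following chaining inequality (van der Vaart and Wellner 1996, Corollary 2.2.5). If the increments of a process are bounded in $\|\cdot\|_{\exp}$ by a metric, then the same norm of its largest increment is at most $C\int_0^{\rm diam}\log(1+\mathcal N(r))\,dr$, where $\mathcal N(r)$ is the packing number. The candidates lie in a normed space of fixed dimension, so (22) gives
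$$
\Big\|\max_{\Delta_P\le\min(2t,\rho)}|X_W(P)-X_W(P^\circ)|\Big\|_{\exp}\le C\rho^{2s-2}\delta t.
$$
For $t\ge C_2\delta$, the event $\mathcal E\cap\{t<\Delta_{\widehat P}\le2t\}$ forces this maximum to exceed $c\rho^{2s-2}t^2$. Its probability is therefore at most $2e^{-ct/\delta}$. Summing over dyadic $t$ and using (13) proves (10).

The bound on the mean follows by integration, since the error never exceeds $\sqrt d$. For the uniform statement, take $\lambda$ to be a large multiple of $\log n$, sum over the $n^d$ pixels, and apply the Borel–Cantelli lemma. ∎

### C. Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, take $\rho,h,\delta$ from (9), and let $\eta>0$ be a small constant. The constants below do not depend on $\eta$.

**A sliding map.** Suppose that $F$ is smooth and
$$
\|\nabla F\|_\infty\le C,\qquad \|\nabla F\|_{C^\beta}\le C\rho^{s-1-\beta},\qquad |\partial_1F|\ge c\ \text{ on }B(x,h). \tag{23}
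$$
Let $\chi$ be smooth, supported in $B(0,1)$, and equal to one on $B(0,1/2)$. Let $\Phi$ be the time-one flow of the vector field
$$
v(y)=\eta\delta\,\chi\Big(\frac{y-x}{h}\Big)\big(-\partial_2F(y),\ \partial_1F(y),\ 0,\dots,0\big).
$$
The product inequality $\|fg\|_{C^\beta}\le C(\|f\|_{C^\beta}\|g\|_\infty+\|f\|_\infty\|g\|_{C^\beta})$ gives
$$
\|v\|_{C^\beta}\le C\eta\delta(h^{-\beta}+\rho^{s-1-\beta})\le C\eta.
$$
Gronwall's inequality, applied to the differentiated flow equation, then gives $\|\Phi-\mathrm{id}\|_{C^\beta}\le C\eta$. For small $\eta$, the map $\Phi$ is admissible with $\Gamma=\emptyset$, and $x$ is regular for large $n$. Furthermore, $\Phi$ is the identity outside $B(x,h)$, and
$$
F\circ\Phi=F,\qquad |\Phi-\mathrm{id}|\le C\eta\delta,\qquad |\Phi^{-1}(x)-x|\ge c_1\eta\delta. \tag{24}
$$
The first property holds because $v\cdot\nabla F=0$. The last holds because the backward trajectory from $x$ stays in $B(x,h/2)$, where the second component of $v$ has constant sign and size at least $c_1\eta\delta$.

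**A prior on images.** Let $R(y)=a_0\sin y_1+a\Xi(y)$. Choose $a_0>0$ and then $a>0$ so small that $\|R\|_{C^s}\le L/2$, and that $\partial_1R\ge a_0/4$ on $\Omega$ even when the series is truncated at any level. By Theorem 1, if $\kappa$ is small and $j_0$ is large, $R$ satisfies Definition 1 with constants $(2\kappa,j_0)$ with probability at least $7/8$. Let $R^*$ be one such realization.

**Case $\rho_*=\rho_1$.** Let $R=R^*$, or let $R$ be any $C^s$ image with $\nabla R(x)\neq0$, with the coordinates ordered so that $\partial_1R(x)\ne0$. Let $F$ be the convolution of $R$, at scale $\rho$, with a smooth compactly supported kernel that reproduces polynomials of degree $k$. Then (23) holds for large $n$, and $\|\nabla(R-F)\|_\infty\le C\rho^{s-1}$. By (24),
$$
|R\circ\Phi-R|=|(R-F)\circ\Phi-(R-F)|\le C\eta\delta\rho^{s-1}=C\eta\rho^\beta. \tag{25}
$$
This difference vanishes outside $B(x,h)$. The Kullback–Leibler divergence between the data laws under $(R,\mathrm{id})$ and $(R,\Phi)$ is thus at most
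$$
C\eta^2h^d\rho^{2\beta}/\varepsilon^2\le C\eta^2.
$$
The two values of $T(x)$ differ by at least $c_1\eta\delta$. For small $\eta$, the two-point bound (Tsybakov 2009, Chapter 2) proves this case, including the assertion about a known image.

**Case $\rho_*=\rho_3$.** Use $R=R^*$ and the same $\Phi$. Now $\rho^\beta\le Cn^{-s}$, so $\delta\le Cn^{-1}(n\rho)^{1-s}=o(1/n)$. Put
$$
S_0=\mathrm{id}+\mathbf e_1/(2n),\qquad S_1=\Phi\circ S_0.
$$
The balls $B(S_1(p),1/(8n))$, $p\in n^{-1}\mathbb Z^d$, are disjoint and contain no pixel. Define
$$
g(y)=\sum_p\{R(S_0(p))-R(S_1(p))\}\,\chi\big(8n(y-S_1(p))\big).
$$
By (25), the coefficients are at most $C\eta n^{-s}$, so $\|g\|_{C^s}\le C\eta$. For small $\eta$, Theorem 1(i) shows that $R+g\in\mathcal R$. At every pixel,
$$
(R+g)(p)=R(p),\qquad (R+g)(S_1(p))=R(S_0(p)).
$$
The pairs $(R,S_0)$ and $(R+g,S_1)$ belong to $\mathcal F_n(x)$ and give identical data laws. Their values of $T(x)$ differ by $|\Phi^{-1}(x)-x|\ge c_1\eta\delta$. This proves the case.

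**Case $\rho_*=\rho_2$.** We first bound the Hellinger distance between the mixtures $\Pi_\mu=\frac12N(\mu,I)+\frac12N(-\mu,I)$. In any dimension,
$$
d_{\rm Hel}(\Pi_\mu,\Pi_{\mu'})\le C\max(|\mu|,|\mu'|)\,|\mu-\mu'|. \tag{26}
$$
To see this, note that the score in a unit direction $u$ is $-\mu\cdot u+(u\cdot Y)\tanh(\mu\cdot Y)$. If $|\mu|\le1$, its variance is at most $E\{(u\cdot Y)^2(\mu\cdot Y)^2\}\le C|\mu|^2$. For every $\mu$ the variance is at most one, which is the information when the sign is revealed. The Fisher information is thus always at most $C|\mu|^2$. Integrating its square root along the segment from $\mu$ to $\mu'$ gives (26).

Draw $R$ from the prior and condition on the layers below $j$. Let $F$ be $a_0\sin y_1$ plus those layers of $a\Xi$. It satisfies (23), since $\sum_{i<j}2^{i(\beta+1-s)}\le C\rho^{s-1-\beta}$. Construct $\Phi$ from $F$. Let $\mathbb P_0$ and $\mathbb P_1$ be the data laws under $S=\mathrm{id}$ and $S=\Phi$, averaged over the remaining layers.

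Partition $\mathbb R^d$ into half-open grid cubes $q$ of side $\rho$. Let $V_q$ be the sum of the terms of $a\Xi$ that have level at least $j$ and center in $q$. Then $R=F+\sum_qV_q$. The $V_q$ are independent and symmetrically distributed, and
$$
|V_q|\le C\rho^s,\qquad |\nabla V_q|\le C\rho^{s-1}.
$$
Both $V_q$ and $V_q\circ\Phi$ vanish outside the open concentric cube $q^+$ of side $3\rho$. Color the cubes with $3^d$ colors according to their indices modulo 3. Within each color, the cubes $q^+$ are disjoint.

We pass from $\mathbb P_0$ to $\mathbb P_1$ in $3^d$ steps. Each step replaces $V_q$ by $V_q\circ\Phi$ in the moved image for all cubes of one color. The final law is $\mathbb P_1$ because $F\circ\Phi=F$.

Consider one step. Reveal the $V_q$ of the other colors, and reveal those of the current color up to sign. This cannot decrease the total variation distance. Subtract the known terms from the data and divide by $\sigma$. The observations in the different cubes $q^+$ of the current color are now independent. Their laws before and after the step are $\Pi_{\mu_q}$ and $\Pi_{\mu_q'}$, where
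$$
\mu_q=(V_q,\ V_q)/\sigma,\qquad \mu'_q=(V_q,\ V_q\circ\Phi)/\sigma
$$
are evaluated at the pixels in $q^+$. The other observations are pure noise. Each $q^+$ contains at most $C(n\rho)^d$ pixels, so
$$
|\mu_q|^2+|\mu_q'|^2\le C\rho^{d+2s}/\varepsilon^2,\qquad |\mu_q-\mu_q'|^2\le C\eta^2\rho^{d+2\beta}/\varepsilon^2.
$$
The two vectors differ for at most $C(h/\rho)^d$ cubes. By (26) and the subadditivity of squared Hellinger distance over products, the squared distance for this step is at most
$$
C\eta^2(h\rho)^d\rho^{2s+2\beta}/\varepsilon^4\le C\eta^2,
$$
where we used $\rho<2\rho_2$. Summing over the steps, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $C\eta\le1/4$ for small $\eta$.

By (24), for any estimator, the probabilities of an error of at least $c_1\eta\delta/2$ under $\mathbb P_0$ and $\mathbb P_1$ add up to at least $3/4$. Average over the layers below $j$. Removing the event $R\notin\mathcal R$ costs at most $1/8$ under each law. Hence some pair in $\mathcal F_n(x)$ has error probability at least $1/4$. Since $\delta\asymp\delta_*$, the proof is complete. ∎

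### D. Proof of Theorem 5

By (4), $\|\psi_{\rho_0}*R\|_{\Omega_0}\le C\rho_0^s$. For a lower bound, apply (3) with the translation by $\rho_0\mathbf e_1$, on disjoint cubes filling half of $[1/3,2/3]^d$. The triangle inequality gives $\|\psi_{\rho_0}*R\|_{\Omega_0}\ge c\rho_0^s\ge cn^{-1/2}$.

Replacing $R$ by $I_1Z_R$ adds an interpolation error $O(n^{-s})$ and a centered Gaussian term. As in (19), the mean squared norm of that term is at most $C(n\rho_0)^{-d}\le Cn^{-3/2}$. By the Gaussian tail bound, $|\hat s-s|\le C/\log n$ except with probability at most $2e^{-c\sqrt n}$.

Consider the non-random grid pairs $(s',b)$ with $|s'-s|\le C/\log n$ and $b=s'+g_0+i/\log n\le\beta$. There are $O(\log n)$ of them. The parameters (9) for any such pair satisfy (12) for the true $(s,\beta)$, with common constants. Indeed, $\rho^{s'}\asymp\rho^s$ because $\rho\ge1/n$. The first condition in (12) then follows from $b\le\beta$, and the next two follow from (8). The remaining conditions hold because $b-s'\ge g_0$ and $s'-1$ is bounded away from zero. Also $h\log n\le1/\log n$ for large $n$, so $x$ is regular with the required radius.

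Apply (10) with $\lambda=\log^2n$ to all these pairs. Except with probability at most $Ce^{-c\log^2n}$, we have $T(x)\in B_i$ for every $i\le i_*$, where $i_*$ is the last index with $b_i\le\beta$. The selected intersection is then contained in $B_{i_*}$, so
$$
|\widetilde T(x)-T(x)|\le2\delta_{i_*}\log^2n.
$$

It remains to compare $\delta_{i_*}$ with $\delta_*$. For a large constant $C$, replacing $\sigma$ by $\max(\sigma,n^{-C})$ does not change $\rho_*$ for any $1<s<\beta\le k+1$. Hence $\log\delta_*$ is Lipschitz in $(s,\beta)$ with constant $O(\log n)$. The pair $(\hat s,b_{i_*})$ is within $C/\log n$ of $(s,\beta)$, so $\delta_{i_*}\le C\delta_*$. ∎
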